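\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\lin}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\xx}{\mathbf{x}}\newcommand{\yy}{\mathbf{y}}\newcommand{\zz}{\mathbf{z}}
\newcommand{\pp}{\mathbf{p}}\newcommand{\qq}{\mathbf{q}}\newcommand{\mm}{\mathbf{m}}
\newcommand{\nn}{\mathbf{n}}\newcommand{\uu}{\mathbf{u}}\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}\newcommand{\ee}{\mathbf{e}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bxi}{\boldsymbol{\xi}}\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\cC}{\mathcal{C}}\newcommand{\cF}{\mathcal{F}}\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}\newcommand{\cO}{\mathcal{O}}\newcommand{\cS}{\mathcal{S}}
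\newcommand{\cX}{\mathcal{X}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{assumption}{Assumption}

\title{Aiming at the Nearest Minimizer: Tight Rates for SGD\\ with Delayed, Compressed and Local Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delayed gradients, compression with error feedback and local steps leave the leading stochastic term in the rate of SGD unchanged, provided that the objective is quasi-convex with respect to one fixed minimizer. We ask what happens if the gradient only has to aim at the \emph{nearest} minimizer, as is natural when the minimizers form a non-convex set. Plain SGD is unaffected. We show that all three of its variants are affected, and we determine their worst-case rates for constant stepsizes up to logarithmic factors.

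A delay $\tau$ remains asymptotically free, but under strong quasi-convexity with condition number $\kappa$ its transient grows from $\tau\kappa$ to $\tau\kappa^{4/3}$ iterations. For compression and local steps the transient grows by a full factor $\kappa$. Without strong quasi-convexity it never ends: the compression ratio enters the $1/\sqrt T$ term, and local SGD loses its linear speedup. Two workers that average after every second step can be arbitrarily worse than one worker alone.
\end{abstract}

\section{Introduction}
We study the minimization of an $L$-smooth function $f\colon\R^d\to\R$ from stochastic gradients $\bg_t=\nabla f(\xx_t)+\bxi_t$ with noise level $\sigma$. Distributed implementations of SGD apply these gradients with a delay, compress them, or take several local steps between communications. \citet{SK} analyze all three mechanisms by one argument and show that none of them changes the leading stochastic term of the rate. Their bounds on function values require
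\begin{equation}\label{eq:fixed}
 f(\xx)-f^\star+\frac\mu2\norm{\xx-\xx^\star}^2\le\lin{\nabla f(\xx),\xx-\xx^\star}\qquad\forall\xx\in\R^d
\end{equation}
for one fixed minimizer $\xx^\star$. They mention in passing that the analysis could be extended to the variant of \citet{Necoara}, where $\xx^\star$ is the projection of $\xx$ onto the set of minimizers.

For a convex set of minimizers, as in \citet{Necoara}, the extension is immediate (Remark~\ref{rem:convex}). However, the projected inequality has since become a model for over-parameterized learning, under the name \emph{aiming condition}, precisely because it allows this set to be non-convex \citep{Liu}. Plain SGD has the same rates under both conditions. \emph{Are delays, compression and local steps still free under the aiming condition?}

The three mechanisms now behave differently. Let $\gamma$ be the stepsize, and let $\tau$ be the delay, the inverse $1/\delta$ of the compression quality, or the number of local steps. In the worst case each method acts like SGD with a gradient bias of size
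\begin{equation}\label{eq:beta}
 \beta:=\lambda L\rho,\qquad\text{where}\quad\rho:=\gamma\sigma\sqrt\tau,\qquad
 \lambda:=\begin{cases}\gamma L\tau&\text{for delayed updates},\\ 1&\text{for compression and local steps}.\end{cases}
\end{equation}
The bias is of second order in $\gamma$ for delays and of first order for the other two mechanisms. Table~\ref{tab} shows the consequences.

\begin{table}[ht]
\centering\renewcommand{\arraystretch}{1.7}
\begin{tabular}{l|c|cc}
 & $\mu=0$: stochastic terms & \multicolumn{2}{c}{$\mu>0$: length of the transient}\\[-6pt]
 & nearest minimizer & fixed $\xx^\star$ & nearest minimizer\\\hline
delay & $\frac{\sigma R}{\sqrt T}+\frac{\sqrt\tau\,(L^2\sigma R^5)^{1/3}}{T^{2/3}}$ & $\tau\kappa$ & $\tau\kappa^{4/3}$\\
compression & $\frac{\sigma R}{\sqrt T}+\frac{(L\sigma R^3)^{1/2}}{\delta^{1/4}\sqrt T}$ & $\kappa/\delta$ & $\kappa^2/\delta$\\
local steps, $K$ workers & $\frac{\sigma R}{\sqrt{KT}}+\frac{\tau^{1/4}(L\sigma R^3)^{1/2}}{\sqrt T}$ & $K\tau\kappa$ & $K\tau\kappa^2$
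\end{tabular}
\caption{Here $R$ is the initial distance to the minimizers and $\kappa=L/\mu$. The transient is the number of iterations, up to logarithms, after which the statistical term dominates. The column for fixed $\xx^\star$ is due to \citet{SK}.}\label{tab}
\end{table}

\subsection{Main Contributions and Structure}
\begin{itemize}
\item In Section~\ref{sec:delay} we prove matching upper and lower bounds for delayed SGD. The usual virtual iterate only gives a first-order bias. We reach second order by measuring progress against a minimizer that is updated at random times.
\item In Section~\ref{sec:ec} we prove matching bounds for error compensated SGD. The upper bound holds for every $\delta$-compressor. The lower bound holds for ordinary random sparsification.
\item In Section~\ref{sec:local} we prove matching bounds for local SGD. The lower bound holds for all $K\ge2$ and $\tau\ge2$, although all workers share the same objective and noise distribution.
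\end{itemize}
Section~\ref{sec:setting} states the assumptions, and Section~\ref{sec:framework} develops the tools common to the three proofs.

\subsection{Related Work}
\paragraph{Quasi-convexity and aiming.}
Inequality~\eqref{eq:fixed} defines (strongly) star-convex functions; see \citet{Hinder}, and \citet{Gower,Jin} for SGD. It forces the set of minimizers to be star-shaped. \citet{Liu} analyze SGD under the aiming condition and verify a local version of it for wide neural networks. \citet{Gupta} study momentum under a closely related condition, with regularity assumptions on the projection. We assume no regularity of the projection.

\paragraph{Delays, compression and local steps.}
The closest work is \citet{SK}, which extends the analysis of delays on quadratics by \citet{Arjevani}. Later results cover arbitrary delays \citep{Mishchenko,Koloskova,Attia}, and give sharper or tight bounds for error feedback \citep{Berg} and local SGD \citep{Woodworth,Glasgow,Patel}. We know of no analysis of these methods under the aiming condition. For $\mu>0$ one can fall back on the Polyak--\L{}ojasiewicz inequality \citep{Karimi,Haddadpour}, which gives a leading term of order $L\sigma^2/(\mu^2KT)$. Our leading term is smaller by a factor $\kappa$.

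\paragraph{Proof techniques.}
Virtual iterates go back to \citet{Mania}. We take the non-convex descent lemma and the separation of bias and noise from \citet{SK}, and exponential weights from \citet{Stich}. The memoryless clock in Lemma~\ref{lem:lazy} is similar in spirit to continuized acceleration \citep{Even,Wang}, but it appears only in the analysis. Our lower bounds let the noise enter previously unused coordinates, an idea of \citet{Drori}.

\section{Formal Setting}\label{sec:setting}
Throughout, $c$ and $C$ denote small and large positive universal constants that may change from line to line. Numbered constants are fixed.

\begin{assumption}[$\mu$-aiming]\label{a:aim}
There are $\mu\ge0$ and a non-empty closed set $\cX\subseteq\argmin f$ such that every $\xx$ has a nearest point $\pp(\xx)\in\cX$ with
\[ f(\xx)-f^\star+\frac\mu2\norm{\xx-\pp(\xx)}^2\le\lin{\nabla f(\xx),\xx-\pp(\xx)}. \]
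\end{assumption}
The choice $\cX=\{\xx^\star\}$ gives~\eqref{eq:fixed}. Our upper bounds hold for every $\cX$, and our lower bounds have $\cX=\argmin f$. We fix a measurable choice of $\pp$ and a number $R>0$ with $\dist(\xx_0,\cX)\le R$.

\begin{assumption}[$L$-smoothness]\label{a:smooth}
The gradient of $f$ is $L$-Lipschitz, with $L\ge\mu$.
\end{assumption}

\begin{assumption}[$(M,\sigma^2)$-bounded noise]\label{a:noise}
Given the past, the noise of a query at $\xx$ has mean zero and second moment at most $M\norm{\nabla f(\xx)}^2+\sigma^2$, where $\sigma>0$. The noise terms of different workers are conditionally independent.
\end{assumption}

We use three standard consequences of Assumptions~\ref{a:aim} and~\ref{a:smooth}:
\begin{equation}\label{eq:basic}
\begin{gathered}
 2\mu(f(\xx)-f^\star)\le\norm{\nabla f(\xx)}^2\le2L(f(\xx)-f^\star),\\
 f(\xx)-f^\star\le2(f(\yy)-f^\star)+L\norm{\xx-\yy}^2.
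\end{gathered}
\end{equation}

\begin{remark}\label{rem:convex}
An error-feedback analysis evaluates the gradient at $\xx$ and measures the distance at a nearby point $\tilde\xx$. If $\cX$ is convex, then $\xx\mapsto\xx-\pp(\xx)$ is $1$-Lipschitz. The mismatch costs at most $\norm{\nabla f(\xx)}\norm{\xx-\tilde\xx}$, exactly as for a fixed $\xx^\star$. If $\cX$ is not convex, two arbitrarily close points can aim at distant minimizers.
\end{remark}

\section{A Framework for Moving Targets}\label{sec:framework}
\subsection{Algorithms and Virtual Sequences}
All methods use a constant stepsize $\gamma$. \emph{Delayed SGD} starts from $\xx_0=\dots=\xx_\tau$ and iterates
\begin{equation}\label{eq:dsgd}
 \xx_{t+1}=\xx_t-\gamma\bg_{t-\tau}.\tag{D-SGD}
\end{equation}
\emph{Error compensated SGD} uses a $\delta$-compressor, that is, a random map with $\E\norm{\xx-\cC(\xx)}^2\le(1-\delta)\norm\xx^2$. We put $\tau:=1/\delta$. Starting from $\ee_0=\mathbf0$, it iterates
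\begin{equation}\label{eq:ec}
 \xx_{t+1}=\xx_t-\cC(\ee_t+\gamma\bg_t),\qquad\ee_{t+1}=\ee_t+\gamma\bg_t+\xx_{t+1}-\xx_t.\tag{EC-SGD}
\end{equation}
In \emph{local SGD}, $K$ workers start at $\xx_0$, take steps $\xx^k_{t+1}=\xx^k_t-\gamma\bg^k_t$, and replace their iterates by the average after every $\tau$ steps. For the first two methods we set $K=1$.

The virtual iterate is defined by $\tilde\xx_0=\xx_0$ and $\tilde\xx_{t+1}=\tilde\xx_t-\frac\gamma K\sum_k\bg_t^k$. Let $F_t$, $G_t$ and $E_t$ be the averages over $k$ of
\[ \E f(\xx^k_t)-f^\star,\qquad\E\norm{\nabla f(\xx_t^k)}^2,\qquad\E\norm{\xx_t^k-\tilde\xx_t}^2, \]
and let $\tilde F_t:=\E f(\tilde\xx_t)-f^\star$. Terms with negative index are zero, and sums without limits run over $0\le t<T$. Positive weights are \emph{slow} if $w_t\le w_{t+1}\le(1+\frac1{4\tau})w_t$. We write
\[ \eta:=\gamma L(\tau+M),\qquad W:=\sum w_t,\qquad\Gamma:=\sum w_t\bigl((\tau+M)G_t+\sigma^2\bigr). \]
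The following bounds do not involve Assumption~\ref{a:aim}.

\begin{lemma}[\citealp{SK}]\label{lem:known}
If $\eta\le\frac12$ and the weights are slow, all three methods satisfy
\begin{align}
 \tilde F_{t+1}&\le\tilde F_t-\frac\gamma4G_t+\frac{\gamma L^2}2E_t+\frac{\gamma^2L\sigma^2}2,\label{eq:descent}\\
 \sum w_tE_t&\le20\gamma^2\tau\,\Gamma.\label{eq:E}
\end{align}
\end{lemma}
\begin{proof}
Inequality~\eqref{eq:descent} is their non-convex descent lemma. We recall the argument for~\eqref{eq:E}. Separating gradients from noise gives, for any set $I$ of at most $\tau$ consecutive times,
\begin{equation}\label{eq:window}
 \frac1K\sum_k\E\Bigl\|\sum_{i\in I}\bg_i^k\Bigr\|^2\le2\sum_{i\in I}\bigl((\tau+M)G_i+\sigma^2\bigr).
\end{equation}
This bounds $E_t$ for delayed SGD. It also does for local SGD, where $E_t$ is at most the mean squared distance to the last average. For~\eqref{eq:ec}, Young's inequality gives $E_{t+1}\le(1-\frac\delta2)E_t+\gamma^2((\frac2\delta+M)G_t+\sigma^2)$. In all cases
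\[ E_t\le4\gamma^2\sum_{0\le i<t}\Bigl(1-\frac1{2\tau}\Bigr)^{t-1-i}\bigl((\tau+M)G_i+\sigma^2\bigr). \]
Multiply by $w_t$ and sum, using $(1-\frac1{2\tau})(1+\frac1{4\tau})\le1-\frac1{4\tau}$.
\end{proof}

\subsection{A Descent Lemma with a Lazy Target}
The next lemma allows the gradient to be evaluated at a point $\yy_t$ that lags $a$ steps behind $\zz_t$ along the current gradient direction. No error proportional to the distance to $\cX$ is charged for this lag.

\begin{lemma}\label{lem:lazy}
Let $\zz_{t+1}=\zz_t-\gamma(\mm_t+\bzeta_t)$ with $\zz_0=\xx_0$, where $\zz_t,\mm_t$ are square integrable and adapted to a filtration $\{\cF_t\}$, and $\E[\bzeta_t\mid\cF_t]=\mathbf0$. Let $a\ge0$ satisfy $\gamma\mu(a+1)\le1$, and set
\[ \yy_t:=\zz_t+a\gamma\mm_t,\qquad B_t:=\E\norm{\mm_t-\nabla f(\yy_t)}^2. \]
Under Assumption~\ref{a:aim} there are numbers $r_t\ge0$ with $r_0\le R^2$ and
\begin{align*}
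 r_{t+1}\le{}&\Bigl(1-\frac{\gamma\mu}2\Bigr)r_t-2\gamma\E(f(\yy_t)-f^\star)+2\gamma\sqrt{B_tr_t}\\
 &+\gamma^2\bigl(aB_t+(4a+1)\E\norm{\mm_t}^2+\E\norm{\bzeta_t}^2\bigr).
\end{align*}
\end{lemma}
\begin{proof}
Put $\theta=1/(a+1)$ and $\qq_0=\pp(\xx_0)$. Using independent coins, let $\qq_{t+1}=\pp(\yy_t)$ with probability $\theta$, and $\qq_{t+1}=\qq_t$ otherwise. Define $r_t:=\E\norm{\zz_t-\qq_t}^2$. We drop the index $t$ and write $\pp=\pp(\yy)$ and $\zz'=\zz-\gamma\mm=\yy-\frac\gamma\theta\mm$. Then
\[ r_{t+1}=\E\bigl[\theta\norm{\zz'-\pp}^2+(1-\theta)\norm{\zz'-\qq}^2\bigr]+\gamma^2\E\norm\bzeta^2. \]
We expand the first square around $\yy$. For the second we use $\zz=\theta\yy+(1-\theta)\zz'$:
\begin{align*}
 \theta\norm{\zz'-\pp}^2&=\theta\norm{\yy-\pp}^2-2\gamma\lin{\mm,\yy-\pp}+(a+1)\gamma^2\norm\mm^2,\\
 (1-\theta)\norm{\zz'-\qq}^2&=\norm{\zz-\qq}^2-\theta\norm{\yy-\qq}^2+a\gamma^2\norm\mm^2.
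\end{align*}
Assumption~\ref{a:aim} at $\yy$ gives
\[ -2\lin{\mm,\yy-\pp}\le-2(f(\yy)-f^\star)-\mu\norm{\yy-\pp}^2+2\norm{\mm-\nabla f(\yy)}\norm{\yy-\pp}. \]
Since $\pp$ is a nearest point and $\gamma\mu\le\theta$,
\[ (\theta-\gamma\mu)\norm{\yy-\pp}^2-\theta\norm{\yy-\qq}^2\le-\gamma\mu\norm{\yy-\qq}^2\le-\frac{\gamma\mu}2\norm{\zz-\qq}^2+a\gamma^2\norm\mm^2. \]
Finally, insert $\norm{\yy-\pp}\le\norm{\zz-\qq}+a\gamma\norm\mm$ in the remaining product. Cauchy--Schwarz and Young's inequality bound its contribution by $2\gamma\sqrt{B_tr_t}+a\gamma^2(B_t+\E\norm\mm^2)$.
\end{proof}
For plain and mini-batch SGD we may take $a=0$ and $B_t=0$. This is the classical recursion, so these methods keep their classical rates.

\subsection{Deriving the Upper Bounds}
We regard $\beta$ and $\lambda$ in~\eqref{eq:beta} as functions of $\gamma$. If $\mu>0$, let $\gamma_*=1/(\mu T)$. If $\mu=0$, let $\gamma_*$ solve $\gamma_*\beta(\gamma_*)T=R$. In both cases put
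\[ \beta_*:=\beta(\gamma_*),\qquad R_*:=\gamma_*\beta_*T,\qquad\cN:=\beta_*R_*. \]
Thus $\cN$ equals $\beta_*^2/\mu$ or $\beta_*R$. It is the new term in our rates. With $\ell:=\log(e+T/\tau)$, the optimization term is
\[ \cI:=\kappa L(\tau+M)R^2\exp\Bigl[-\frac{c\mu T}{L(\tau+M)}\Bigr]\quad(\mu>0),\qquad\cI:=\frac{L(\tau+M)R^2\sqrt\ell}T\quad(\mu=0). \]
The output $\xx^{\rm out}$ is $\xx_t^k$, where $k$ is uniform and $t<T$ has probability proportional to $(1-\gamma\mu/16)^{-t}$.

\begin{lemma}\label{lem:rates}
Let Assumptions~\ref{a:aim}--\ref{a:noise} hold and $T\ge\tau$. Suppose that, whenever $\eta\le\frac12$, a method admits sequences as in Lemma~\ref{lem:lazy} with $\mm_t=\frac1K\sum_k\nabla f(\xx_t^k)$, an integer $a\le\tau$, and $\E\norm{\bzeta_t}^2\le MG_{t-a}+\sigma^2/K$. Suppose also that $Z_t:=\frac1K\sum_k\E\norm{\xx^k_t-\yy_t}^2$ satisfies
\begin{equation}\label{eq:Z}
 \sum w_tZ_t\le C\lambda^2\gamma^2\tau\,\Gamma+Cw_0\gamma^2\tau^3L^2R^2
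\end{equation}
for all slow weights. Then for some $\gamma\le\frac c{L(\tau+M)}$,
\[ \E f(\xx^{\rm out})-f^\star=\begin{cases}\tilde\cO\bigl(\cI+\frac{\sigma^2}{\mu KT}+\cN\bigr)&\text{if }\mu>0,\\[2pt] \cO\bigl(\cI+\frac{\sigma R}{\sqrt{KT}}+\cN\bigr)&\text{if }\mu=0.\end{cases} \]
\end{lemma}
The proof is in Appendix~\ref{app:rates}.

\subsection{Deriving the Lower Bounds}
Our hard instances have points $\xx=(h,\vv)$ with a scalar \emph{height} $h$. Let $Q$ be a non-empty closed convex set that lies in a hyperplane of the $\vv$-space. Write $P_Q$ for the projection onto $Q$ and $s(\vv):=\dist(\vv,Q)$. Let $\nn(\vv)=(\vv-P_Q\vv)/s(\vv)$ outside $Q$, and let $\nn(\vv)$ be a unit normal of the hyperplane on $Q$. In both cases $s(\vv+t\nn(\vv))=s(\vv)+t$ for $t\ge0$. We call a function $\psi$ \emph{admissible} if
\[ \partial_h\psi\le\tfrac12\lin{\nabla_\vv\psi,\nn(\vv)}\quad\text{everywhere}. \]

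\begin{definition}[trap]
Fix a method and $\gamma,L,\sigma,T$. A \emph{trap of slope $b$ and width $D$} consists of a set $Q$, an admissible $\frac L2$-smooth function $\psi$ with $0\le\psi\le bD$, a starting point, and i.i.d.\ zero-mean noise of norm at most $\sigma$. We require that, when the method is run on $bh-\psi(h,\vv)$, with probability at least $\frac12$ all iterates up to time $T$ satisfy $|h|\le D$ and $s(\vv)\le D$.
\end{definition}

On such a function, plain SGD decreases the concave quantity $h-s/2$ by at least $\gamma b$ per step in expectation. The next lemma turns this quantity into the distance to the minimizers, up to an affine change.

\begin{lemma}\label{lem:embed}
There is $c_0\in(0,1)$ with the following property. Let $\psi$ be admissible and $\frac L2$-smooth, with $0\le\psi\le c_0bR'$ and $0<b\le c_0LR'$. Then there is an $L$-smooth function $f$ with $f^\star=0$ that satisfies Assumption~\ref{a:aim} with $\cX=\argmin f$ and $\mu=b/(5R')$, such that on a neighborhood of the convex set $\{|h|\le c_0R',\ s\le c_0R'\}$,
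\[ f=\tfrac12bR'+bh-\psi\ \ge\ \tfrac14bR'\qquad\text{and}\qquad\dist(\cdot,\cX)\le R'. \]
\end{lemma}
The proof is in Appendix~\ref{app:embed}. Put $\Lambda:=\log^2(eT)$ for compression and $\Lambda:=1$ for the other two methods. In all lower bounds we exclude degenerate parameters by assuming
\begin{equation}\label{eq:nondeg}
 \cN\le cLR^2/\Lambda\quad\text{if }\mu=0,\qquad\qquad\cN\le\mu R^2\ \text{ and }\ \kappa\ge C\Lambda\quad\text{if }\mu>0.
\end{equation}

\begin{definition}
The term $\cN$ is \emph{necessary} if for every $\gamma\le1/(L\tau\Lambda)$ there is an instance of Assumptions~\ref{a:aim}--\ref{a:noise}, with $\cX=\argmin f$, $M=0$ and $\dist(\xx_0,\cX)\le R$, on which $\E f(\hat\xx)-f^\star\ge c\cN$ for every output $\hat\xx$ in the convex hull of the iterates up to time $T$.
\end{definition}

\begin{lemma}\label{lem:lower}
Suppose that, for all $\sigma$ and all $\gamma\le1/(L\tau\Lambda)$, a method has a trap of slope between $c\beta$ and $\beta$ and of width $C\Lambda\rho/\lambda$. Let $\lambda_*:=\min\{1,\lambda(\gamma_*)\}$. If $\beta_*\le c_2LR_*\lambda_*^2/\Lambda$ for a small enough constant $c_2$, then $\cN$ is necessary.
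\end{lemma}
\begin{proof}
Given a slope $b\le\beta_*$, set $R'=bR_*/(5\beta_*)$. Then $b/(5R')=\beta_*/R_*\ge\mu$ and $b\le c_0LR'$. Also $R'\le R_*\le R$, by~\eqref{eq:nondeg} if $\mu>0$. It suffices to find a trap with $b\ge c\beta_*$ and width $c_0R'$, because Lemma~\ref{lem:embed} then gives expected error at least $bR'/8\ge c\cN$.

If $\gamma\le c_0\gamma_*/5$, take $b=\beta_*$, $\psi=0$, $Q=\{\mathbf0\}$ and no noise, and start at the origin. The height changes by at most $\gamma bT\le c_0R'$.

Otherwise $\beta\ge(c_0/5)^2\beta_*$, and we decrease $\sigma$ until equality holds. The assumed trap then has $c\beta_*\le b\le\beta_*$. Since $\lambda\ge c\lambda_*$, its width is $C\Lambda\beta/(L\lambda^2)\le Cc_2R_*\le c_0R'$.
\end{proof}

\begin{remark}
The statistical terms in Lemma~\ref{lem:rates} are needed already for convex functions \citep{NY}. For $\mu=0$ and large $T$, stepsizes above $1/(L\tau\Lambda)$ do not help $\xx^{\rm out}$ either. Indeed, on $f(x)=Lx^2/2$ with noise $\pm\sigma$, the latest noise term alone gives $F_t\ge L\gamma^2\sigma^2/(2\tau K)$ for $t>\tau$, for delayed SGD, local SGD and random sparsification alike. This eventually exceeds $\cN$.
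\end{remark}

\subsection{A Ratchet}\label{sec:ratchet}
We fix three smooth functions on $\R$. The cutoff $\chi$ is non-increasing, equals $1$ on $(-\infty,\frac12]$ and vanishes on $[1,\infty)$. The step is $S(t):=1-\chi(20t)$. The ramp $H$ takes values in $[0,8]$ and has $0\le H'\le1$, with $H'=1$ on $[-1,5]$ and $H'=0$ outside $[-2,6]$.

The traps for compression and local steps both start at the origin and use
\begin{equation}\label{eq:ratchet}
 \psi(h,\vv):=c_1L\rho^2\,S\Bigl(\frac s\rho\Bigr)H\Bigl(\frac{h/2+s}\rho\Bigr),\qquad\Pi:=\frac{c_1L\rho}2,\qquad b:=\frac\Pi{40}.
\end{equation}
This $\psi$ is admissible, because $\partial_s\psi\ge2\partial_h\psi$. It is $Cc_1L$-smooth, because its gradient is a $Cc_1L$-Lipschitz function of $(h,\vv-P_Q\vv)$ and $\vv\mapsto\vv-P_Q\vv$ is $1$-Lipschitz. Moreover,
\begin{equation}\label{eq:forces}
 0\le\partial_h\psi\le\Pi,\qquad\nabla_\vv\psi=\omega(\xx)\,(\vv-P_Q\vv)\quad\text{with }0\le\omega\le Cc_1L.
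\end{equation}
So $\psi$ pushes an iterate outside $Q$ upwards and further outwards. Both methods will erase the outward displacement and keep the gain in height. Call a step \emph{good} if all its query points have $\rho/20\le s\le4\rho$.

\begin{lemma}\label{lem:ratchet}
Run a method on $bh-\psi$, and split time into blocks of $n$ steps, where $\gamma n\Pi\le\rho/4$. Suppose that, up to time $T$, the height of every iterate is within $\rho/4$ of the height $\tilde h_t$ of the virtual iterate, and every complete block contains at least $n/40$ good steps. Then all these iterates have $|h|\le15\rho$.
\end{lemma}
\begin{proof}
Within a block, $\tilde h$ moves by at most $\rho/4$. We claim that $\tilde h\ge-\rho/4$ at the start of each block. This clearly persists through a block that starts with $\tilde h>0$. If a block starts with $\tilde h\in[-\rho/4,0]$, all its queries have $|h|\le\rho$. Then $\partial_h\psi=\Pi$ in the good steps, and the net change of $\tilde h$ is at least $\gamma n(\Pi/40-b)=0$. In the other direction, if $\tilde h_t\ge13\rho$, then $\partial_h\psi=0$ at all queries and $\tilde h$ decreases.
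\end{proof}

\section{SGD with a Fixed Delay}\label{sec:delay}
We begin with the mechanism that remains asymptotically free.

\begin{theorem}\label{thm:delay}
Let Assumptions~\ref{a:aim}--\ref{a:noise} hold and $T\ge\tau\ge1$. For some $\gamma\le\frac c{L(\tau+M)}$, the output of~\eqref{eq:dSGD} satisfies the following.
\begin{itemize}
\item If $\mu>0$, then
\[ \E f(\xx^{\rm out})-f^\star=\tilde\cO\Bigl(\cI+\frac{\sigma^2}{\mu T}+\frac{L^4\tau^3\sigma^2}{\mu^5T^4}\Bigr). \]
The last term is necessary when \eqref{eq:nondeg} holds and $T\le c\tau\kappa^{3/2}$.
\item If $\mu=0$, then
\[ \E f(\xx^{\rm out})-f^\star=\cO\Bigl(\cI+\frac{\sigma R}{\sqrt T}+\frac{\sqrt\tau\,(L^2\sigma R^5)^{1/3}}{T^{2/3}}\Bigr). \]
The last term is necessary when \eqref{eq:nondeg} holds and $\sigma\le c\sqrt\tau LR$.
\end{itemize}
\end{theorem}

The restrictions on $T$ and $\sigma$ lose nothing. For $\mu>0$ the last term is below the second one as soon as $T\ge\tau\kappa^{4/3}$. For $\mu=0$ and $\sigma>c\sqrt\tau LR$ it is at most $C\cI^{1/3}(\sigma R/\sqrt T)^{2/3}$. In the remaining case the delay becomes negligible after about $\tau^3(LR/\sigma)^4$ iterations, compared with $\tau^2(LR/\sigma)^2$ under~\eqref{eq:fixed}.

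\subsection{Proof of Theorem~\ref{thm:delay}}
\paragraph{Upper bound.}
Unlike $\tilde\xx_t$, our auxiliary sequence anticipates the pending gradients but not their noise. Set
\[ \mm_t=\nabla f(\xx_t),\qquad\zz_t=\xx_t-\gamma\sum_{i=1}^\tau\mm_{t-i},\qquad\bzeta_t=\bxi_{t-\tau},\qquad a=\tau, \]
and let $\cF_t$ be generated by $\bxi_0,\dots,\bxi_{t-\tau-1}$. Then $\xx_0,\dots,\xx_t$ are $\cF_t$-measurable and $\zz_{t+1}=\zz_t-\gamma(\mm_t+\bzeta_t)$. Also $\E[\bzeta_t\mid\cF_t]=\mathbf0$ and $\E\norm{\bzeta_t}^2\le MG_{t-\tau}+\sigma^2$. The lag cancels the first-order error:
\[ \yy_t-\xx_t=\gamma\sum_{i=1}^\tau(\mm_t-\mm_{t-i}). \]
For $t<\tau$ this equals $\gamma(\tau-t)\nabla f(\xx_0)$, so $Z_t\le\gamma^2\tau^2L^2R^2$. For $t\ge\tau$, smoothness and~\eqref{eq:window} give
\[ Z_t\le\gamma^2L^2\tau\sum_{i=1}^\tau\E\norm{\xx_t-\xx_{t-i}}^2\le2\lambda^2\gamma^2\sum_{j=\max\{0,t-2\tau\}}^{t-\tau-1}\bigl((\tau+M)G_j+\sigma^2\bigr). \]
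Slow weights grow by less than a factor $2$ over $2\tau$ steps. Hence~\eqref{eq:Z} holds and Lemma~\ref{lem:rates} applies.

\paragraph{Lower bound.}
We make the iterate swing back and forth on a circle, with forces that are tangent to the level sets of $h-s/2$. At a suitable frequency, the delayed forces increase $h-s/2$ on average. The noise serves only as a clock.

\begin{lemma}\label{lem:swing}
If $\lambda=\gamma L\tau\le1$, then \eqref{eq:dSGD} has a trap of slope between $c\beta$ and $\beta$ and of width $C\rho/\lambda$.
\end{lemma}
\begin{proof}
Measure lengths in units of $\rho$ and function values in units of $\rho^2/\gamma$. Then $\gamma=1$, $\sigma=1/\sqrt\tau$, $L=\lambda/\tau$ and $\beta=\lambda^2/\tau$. Let $\vv=(\uu,\ww)\in\R^2\times\R^m$ and $Q=\{\uu=\mathbf0\}$, so that $s=\norm\uu$. We identify $\R^2$ with $\mathbb C$ and start at $(h,\uu,\ww)=(0,1,\mathbf0)$. The noise is $\pm\sigma$ in a uniformly random coordinate of $\ww$. For $m\ge10T^2$, with probability at least $\frac12$ no coordinate is drawn twice. We work on this event.

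\emph{The orbit.} Let $\varepsilon=c_3\lambda$ for a small constant $c_3$, and $\nu=5\pi/(4\tau+2)$. For real $t$ define
\begin{align*}
 \varphi(t)&:=\varepsilon\,S(t/\tau-3)\cos(\nu t),\\
 \alpha(t)&:=e^{\mathrm i(\varphi(t+\tau+1)-\varphi(t))}-e^{\mathrm i(\varphi(t+\tau)-\varphi(t))}
 =\int_0^1\mathrm i\,\varphi'(t+\tau+r)\,e^{\mathrm i(\varphi(t+\tau+r)-\varphi(t))}\,dr.
\end{align*}
Then $|\alpha^{(j)}|\le C\varepsilon/\tau^{j+1}$ for $j=0,1,2$. Further, $\alpha(t)=0$ for $t\le\tau$, and $\alpha$ has period $8\tau+4$ for $t\ge4\tau$.

Let $2b$ be the mean of $\operatorname{Re}\alpha$ over the integers of one such period. With $\Delta_j=\varphi(t+j)-\varphi(t)$ we have
\[ \operatorname{Re}\alpha(t)=\cos\Delta_{\tau+1}-\cos\Delta_\tau=\tfrac12(\Delta_\tau^2-\Delta_{\tau+1}^2)+\cO(\varepsilon^4/\tau), \]
since $\cos x+x^2/2$ has derivative $\cO(|x|^3)$ and $|\Delta_{\tau+1}-\Delta_\tau|\le C\varepsilon/\tau$. As $0<\nu<\pi$, the mean of $\Delta_j^2$ is $\varepsilon^2(1-\cos j\nu)$. Using $\nu(\tau+\frac12)=\frac{5\pi}4$, we find
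\[ 2b=\frac{\varepsilon^2}2\bigl(\cos((\tau+1)\nu)-\cos(\tau\nu)\bigr)+\cO\Bigl(\frac{\varepsilon^4}\tau\Bigr)=\frac{\varepsilon^2}{\sqrt2}\sin\frac\nu2+\cO\Bigl(\frac{\varepsilon^4}\tau\Bigr). \]
Thus $c\beta\le b\le\beta$ once $c_3$ is fixed small enough.

\emph{The clock.} Define
\[ N(\ww)=\sum_{i=1}^m\sin^2\bigl(\tfrac\pi2\sqrt\tau\,[\ww]_i\bigr),\qquad V(\ww)=\sum_{i=1}^m\sin^2\bigl(\pi\sqrt\tau\,[\ww]_i\bigr), \]
and $A_1(\ww)+\mathrm iA_2(\ww):=\alpha(\tau+N(\ww))\,\chi(V(\ww)/\tau)$. Both $\norm{\nabla N}^2$ and $\norm{\nabla V}^2$ are at most $C\tau V$, and both Hessians have norm at most $C\tau$. So $N/\tau$ and $V/\tau$ have bounded first and second derivatives on $\{V\le\tau\}$. Therefore $A_1$, $A_2$ and their first two derivatives are bounded by $C\varepsilon/\tau$, uniformly in $m$. If $\ww$ has $j$ entries $\pm1/\sqrt\tau$ and all others zero, then $A_1+\mathrm iA_2=\alpha(\tau+j)$ and $\nabla A_1=\nabla A_2=\mathbf0$.

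\emph{The function.} Let $\Theta$ be a smooth $0$-homogeneous function on $\R^2\setminus\{\mathbf0\}$ that equals the polar angle wherever this angle lies in $[-1,1]$. Set
\[ \psi:=S(\norm\uu)\Bigl[\frac{C\varepsilon}\tau+A_1(\ww)\,H\Bigl(\frac h2+\norm\uu\Bigr)+A_2(\ww)\,\Theta(\uu)\Bigr], \]
with $C$ large enough that the bracket is non-negative. Then $\lin{\nabla_\vv\psi,\nn}-2\partial_h\psi$ equals $S'(\norm\uu)$ times the bracket, so $\psi$ is admissible. Both $\psi$ and its Hessian are bounded by $C\varepsilon/\tau\le L/2$.

\emph{The iterates.} We show by induction that $\ww_t$ has exactly $\max\{0,t-\tau\}$ non-zero entries, all equal to $\pm1/\sqrt\tau$, and that
\[ \uu_t=e^{\mathrm i\varphi(t)},\qquad h_t=\sum_{0\le j<t-\tau}\bigl(\tfrac12\operatorname{Re}\alpha(j)-b\bigr). \]
This holds for $t\le\tau$. Full periods contribute nothing to the last sum, so it is at most $C\varepsilon\le1$ in absolute value. At a point $\xx_t$ of this form we therefore have $\nabla_\ww\psi=\mathbf0$, $\partial_h\psi=\frac12\operatorname{Re}\alpha(t)$, and
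\[ \nabla_\uu\psi=\alpha(t)\,e^{\mathrm i\varphi(t)}=e^{\mathrm i\varphi(t+\tau+1)}-e^{\mathrm i\varphi(t+\tau)}. \]
This gives the claimed step from $\xx_{t+\tau}$ to $\xx_{t+\tau+1}$. In the original units, $|h_t|\le\rho$, $s(\vv_t)=\rho$ and $\psi\le L\rho^2\le Cb\rho/\lambda$.
\end{proof}

For delayed SGD we have $\beta=\lambda^2\sigma/\sqrt\tau$. Hence~\eqref{eq:nondeg} and the restrictions in Theorem~\ref{thm:delay} give $\beta_*\le c_2LR_*\lambda_*^2$, and Lemma~\ref{lem:lower} completes the proof of the theorem.\qed

\section{SGD with Compression and Error Feedback}\label{sec:ec}
Let $\cS_\delta$ be the $\delta$-compressor that keeps each coordinate independently with probability $\delta$ and sets the others to zero.

\begin{theorem}\label{thm:ec}
Let Assumptions~\ref{a:aim}--\ref{a:noise} hold and $T\ge1/\delta$. For every $\delta$-compressor and some $\gamma\le\frac c{L(1/\delta+M)}$, the output of~\eqref{eq:ec} satisfies the following.
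\begin{itemize}
\item If $\mu>0$, then $\displaystyle\E f(\xx^{\rm out})-f^\star=\tilde\cO\Bigl(\cI+\frac{\sigma^2}{\mu T}+\frac{L^2\sigma^2}{\delta\mu^3T^2}\Bigr)$.
\item If $\mu=0$, then $\displaystyle\E f(\xx^{\rm out})-f^\star=\cO\Bigl(\cI+\frac{\sigma R}{\sqrt T}+\frac{(L\sigma R^3)^{1/2}}{\delta^{1/4}\sqrt T}\Bigr)$.
\end{itemize}
Under~\eqref{eq:nondeg}, the last term of each bound is necessary for $\cC=\cS_\delta$ and every $\delta\le\frac12$.
\end{theorem}

For $\mu=0$, compression thus multiplies the worst-case error of SGD by a factor of order $1+(LR/\sigma)^{1/2}\delta^{-1/4}$, however large $T$ is. The correspondence between a delay $\tau$ and a compression quality $1/\tau$, which holds under~\eqref{eq:fixed}, breaks down.

The operator $\cS_\delta$ also just postpones updates, but it postpones different coordinates by different amounts. The gradient can then react to a noise vector that has only partly arrived. This never happens in~\eqref{eq:dSGD}.

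\subsection{Proof of Theorem~\ref{thm:ec}}
\paragraph{Upper bound.}
Apply Lemma~\ref{lem:rates} with $\zz_t=\tilde\xx_t$, $\bzeta_t=\bxi_t$ and $a=0$. Then $Z_t=E_t$, and~\eqref{eq:Z} follows from~\eqref{eq:E}.

\paragraph{Lower bound.}
By Lemma~\ref{lem:lower} it suffices to build a trap from~\eqref{eq:ratchet}. Let $\vv$ consist of a coordinate $v_0$ and $m\ge10T^2$ pairs $(v_i,v_i')$. Put
\[ d_i:=\frac{v_i-v_i'}{\sqrt2},\qquad Q:=\Bigl\{v_0=0,\ |d_i|\le\frac{\gamma\sigma}4\ \text{for all }i\Bigr\}. \]
The noise is $\pm\frac\sigma{\sqrt2}(1,1)$ on a uniformly random pair. With probability at least $0.9$ no pair is drawn twice, and we condition on such a draw. A pair is \emph{split} at time $t$ if its noise has reached exactly one of its two coordinates in $\xx_t$.

\emph{Counting split pairs.} Let $n_0=\lceil C\tau\log(eT)\rceil$. With probability at least $0.9$, for every $t<T$ the height and both coordinates of the pair drawn in step $t$ are transmitted during steps $t,\dots,t+n_0-1$.

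Let $N_t$ count the pairs drawn in the preceding $n_0$ steps that are split at time $t$. For $t\ge n_0$ it is a sum of independent Bernoulli variables with means $2q^j(1-q^j)$, $1\le j\le n_0$, where $q=1-\delta$. The infinite series sums to $2q\tau/(1+q)\in[\frac23\tau,\tau]$, and its tail is at most $\tau/6$. Hence $1\le\tau/2\le\E N_t\le\tau$. The variance of $N_t$ is at most its mean, so Cantelli's inequality gives $\Pr[N_t\ge\frac12\E N_t]\ge\frac15$. Together with Markov's inequality,
\[ \Pr\bigl[\tau/4\le N_t\le10\tau\bigr]\ge\tfrac1{10}. \]
Use blocks of length $n=n_0\lceil C\log(eT)\rceil$. Within a residue class modulo $n_0$, the variables $N_t$ involve disjoint pairs and are independent. Apply a Chernoff bound to each residue class of each complete block, discarding the at most one time $t<n_0$. By a union bound, with probability at least $0.9$ every complete block contains at least $n/40$ times with $\tau/4\le N_t\le10\tau$. All these events hold together with probability greater than $\frac12$.

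\emph{The iterates.} Since $\gamma Ln\le C$, we can choose $c_1$ so that $\gamma n\Pi\le\rho/4$ and $\gamma n\omega\le\frac13$. Each coordinate of $\xx_t$ equals the value that $\tilde\xx$ had there just after its last transmission. The heights therefore satisfy $|h_t-\tilde h_t|\le\gamma n_0\Pi\le\rho/4$. The coordinate $v_0$ stays zero.

The noise contributes $\pm\gamma\sigma/2$ to $d_i$ while pair $i$ is split, and zero otherwise. We claim that the gradients never contribute more than $\gamma\sigma/8$. As long as this holds, the excess $\max\{0,|d_i|-\gamma\sigma/4\}$ lies in $[\gamma\sigma/8,3\gamma\sigma/8]$ for a split pair and is zero for every other pair. By~\eqref{eq:forces}, one gradient changes $d_i$ by at most $\gamma\omega$ times the excess, whichever of its coordinates have arrived. A pair is split for at most $n_0$ steps, so the total is at most $\frac13\cdot\frac38\gamma\sigma$. The claim follows by induction on $t$.

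Consequently $\frac18\gamma\sigma\sqrt{N_t}\le s(\vv_t)\le\frac38\gamma\sigma\sqrt{N_t}$. Every time with $\tau/4\le N_t\le10\tau$ is good, and always $s(\vv_t)\le\gamma\sigma\sqrt{n_0}\le C\Lambda\rho$. By Lemma~\ref{lem:ratchet} we have a trap of slope $c_1\beta/80$ and width $C\Lambda\rho$.\qed

\section{Local SGD}\label{sec:local}
For local SGD the averaging step takes the role of the late coordinate.

\begin{theorem}\label{thm:local}
Let Assumptions~\ref{a:aim}--\ref{a:noise} hold and $T\ge\tau$. For some $\gamma\le\frac c{L(\tau+M)}$, the output of local SGD satisfies the following.
\begin{itemize}
\item If $\mu>0$, then $\displaystyle\E f(\xx^{\rm out})-f^\star=\tilde\cO\Bigl(\cI+\frac{\sigma^2}{\mu KT}+\frac{L^2\tau\sigma^2}{\mu^3T^2}\Bigr)$.
\item If $\mu=0$, then $\displaystyle\E f(\xx^{\rm out})-f^\star=\cO\Bigl(\cI+\frac{\sigma R}{\sqrt{KT}}+\frac{\tau^{1/4}(L\sigma R^3)^{1/2}}{\sqrt T}\Bigr)$.
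\end{itemize}
Under~\eqref{eq:nondeg}, the last term of each bound is necessary for all $K\ge2$ and $\tau\ge2$.
\end{theorem}

On convex functions, the term that does not improve with $K$ decays like $T^{-2/3}$ \citep{Woodworth,Glasgow}, so a linear speedup eventually sets in. Here it decays like $T^{-1/2}$. For large $T$ it also differs from the error $\sigma R/\sqrt T$ of a single worker by the factor $\tau^{1/4}(LR/\sigma)^{1/2}$, which is unbounded already for $K=\tau=2$. Mini-batch SGD with the same communication pattern keeps its linear speedup.

\subsection{Proof of Theorem~\ref{thm:local}}
\paragraph{Upper bound.}
Apply Lemma~\ref{lem:rates} with $\zz_t=\tilde\xx_t$, $\bzeta_t=\frac1K\sum_k\bxi^k_t$ and $a=0$. Again $Z_t=E_t$.

\paragraph{Lower bound.}
Use~\eqref{eq:ratchet} with $Q=[-\frac34\gamma\sigma,\frac34\gamma\sigma]^m\times\{0\}$ and $m\ge10(KT)^2$. The noise is $\pm\sigma$ in a uniformly random one of the first $m$ coordinates of $\vv$. With probability at least $\frac12$ all $KT$ drawn coordinates are distinct. Choose $c_1$ so that $\gamma\tau\Pi\le\rho/4$ and $\gamma\tau\omega\le\frac13$.

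Suppose that a round starts with $\vv\in Q$, as the first one does. By~\eqref{eq:forces}, gradients do not move coordinates inside $[-\frac34\gamma\sigma,\frac34\gamma\sigma]$. A newly drawn coordinate exceeds this interval by $\gamma\sigma/4$. Each later step multiplies the excess by $1+\gamma\omega$, so it stays in $[\gamma\sigma/4,\gamma\sigma/2]$. After $j<\tau$ local steps every worker therefore has
\[ \tfrac14\gamma\sigma\sqrt j\le s\le\tfrac12\gamma\sigma\sqrt j. \]
Each coordinate drawn in the round is non-zero on one worker only. Averaging reduces its size to at most $5\gamma\sigma/(4K)\le\frac58\gamma\sigma$, so the next round starts in $Q$ again.

The steps with $j\ge\tau/4$ are good, and for $\tau\ge2$ they make up at least half of a round. The heights of the workers differ by at most $\gamma\tau\Pi\le\rho/4$. Lemma~\ref{lem:ratchet} with $n=\tau$ gives a trap of slope $c_1\beta/80$ and width $C\rho$, and Lemma~\ref{lem:lower} applies.\qed

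\section{Conclusion}
The uniform behavior of delayed, compressed and local updates depends on nearby points aiming at nearby minimizers. Without this property, only a delay of the whole gradient remains asymptotically free when $\mu=0$, and all three transients become longer when $\mu>0$.

Our lower bounds are worst-case statements about constant stepsizes. The instances depend on $\gamma$ and $T$, have dimension polynomial in $T$ and $K$, and keep the iterates close to points with several nearest minimizers. We have not determined the rates in fixed dimension or for general stepsize schedules, nor whether the factor $\sqrt\ell$ in the optimization term is needed.

\appendix
\section{Deferred Proofs}
\subsection{Proof of Lemma~\ref{lem:rates}}\label{app:rates}
Throughout, $\eta$ is at most a small universal constant. In particular $\lambda\le1$.

\paragraph{The recursion.}
We have $B_t\le L^2Z_t$ and $\E\norm{\mm_t}^2\le G_t\le2LF_t$. By~\eqref{eq:basic}, $2\E(f(\yy_t)-f^\star)\ge F_t-LZ_t$. Lemma~\ref{lem:lazy} thus gives
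\begin{equation}\label{eq:rec}
 r_{t+1}\le\Bigl(1-\frac{\gamma\mu}2\Bigr)r_t-\gamma\bigl[(1-10\eta)F_t-2\eta F_{t-a}\bigr]+\frac{\gamma^2\sigma^2}K+2\gamma L\sqrt{Z_tr_t}+2\gamma LZ_t.
\end{equation}
Over any initial range of times, the sum of the brackets with slow weights is at least half the corresponding sum of the $F_t$.

\paragraph{The error terms.}
Let $A:=\sum_{t=1}^{T-1}(w_t-w_{t-1})F_t$. Sum~\eqref{eq:descent} with slow weights, and use $\tilde F_0\le LR^2/2$, $\tilde F_t\le2F_t+LE_t$ and $w_t-w_{t-1}\le w_t/(4\tau)$:
\[ \frac\gamma4\sum w_tG_t\le\frac{w_0LR^2}2+2A+\frac L\tau\sum w_tE_t+\frac{\gamma^2L\sigma^2}2W. \]
By~\eqref{eq:E}, the third term is at most $20\eta\gamma\sum w_tG_t+20\gamma^2L\sigma^2W$. For $\eta\le1/160$ we obtain
\begin{equation}\label{eq:G}
 \gamma\sum w_tG_t\le4w_0LR^2+16A+C\gamma^2L\sigma^2W.
\end{equation}
Inserting this in~\eqref{eq:Z} yields
\begin{equation}\label{eq:Zfinal}
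 L^2\sum w_tZ_t\le C\beta^2W+\frac{C\eta^2}\gamma\bigl(w_0LR^2+A\bigr).
\end{equation}

\paragraph{The case $\mu>0$.}
Take the slow weights $w_t=(1-\gamma\mu/16)^{-t}$. By~\eqref{eq:basic}, $16A\le\frac\gamma2\sum w_tG_t$. So $A$ can be absorbed in~\eqref{eq:G}, and~\eqref{eq:Zfinal} holds without $A$. The last two terms of~\eqref{eq:rec}  are at most $\frac{\gamma\mu}4r_t+6\gamma L^2Z_t/\mu$. Multiplying by $w_t$ and telescoping, with $W\ge w_{T-1}$, we get
\[ \frac1W\sum w_tF_t\le C\Bigl(\frac{\kappa R^2}\gamma e^{-\gamma\mu T/16}+\frac{\gamma\sigma^2}K+\frac{\beta^2}\mu\Bigr). \]
The claim follows with $\gamma=\min\bigl\{\frac c{L(\tau+M)},\ \frac{16}{\mu T}\log\bigl(e+\frac{KL\mu R^2T^2}{\sigma^2}\bigr)\bigr\}$.

\paragraph{The case $\mu=0$.}
Let $X:=\max_{t\le T}r_t+\gamma\sum F_t$, which is finite, and $\Xi:=\gamma L\sum\sqrt{Z_t}$. Sum~\eqref{eq:rec} up to an arbitrary time, and apply~\eqref{eq:Zfinal} with constant weights, for which $A=0$. This gives
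\[ X\le C\Bigl(R^2+\frac{\gamma^2\sigma^2T}K+\frac{\gamma\beta^2T}L+\Xi\sqrt X\Bigr). \]
To bound $\Xi$, use the slow weights $w_t=4\tau+\min\{t,T/\ell\}$. They satisfy $\sum w_t^{-1}\le3\ell$ and $A\le\sum F_t$, and $\ell W\le CT^2$ because $T\ge\tau$. By Cauchy--Schwarz and~\eqref{eq:Zfinal},
\[ \Xi^2\le3\ell\gamma^2L^2\sum w_tZ_t\le C\gamma^2\beta^2T^2+C\eta^2\ell\,(R^2+X). \]
If $\eta\le c/\sqrt\ell$, we can absorb $X$ and conclude that
\[ \frac1T\sum F_t\le C\Bigl(\frac{R^2}{\gamma T}+\frac{\gamma\sigma^2}K+\gamma\beta^2T+\frac{\beta^2}L\Bigr). \]
Choose $\gamma=\min\bigl\{\frac c{L(\tau+M)\sqrt\ell},\frac{R\sqrt K}{\sigma\sqrt T},\gamma_*\bigr\}$, so that $\gamma\beta T\le R$. If $\gamma LT\ge1$, each of the four terms is at most $R^2/(\gamma T)$, which is of the claimed order. If $\gamma LT<1$, the claimed bound is at least of order $LR^2$. Any sufficiently small stepsize attains it, since $f(\xx_0)-f^\star\le LR^2/2$.\qed

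\subsection{Proof of Lemma~\ref{lem:embed}}\label{app:embed}
By scaling we may assume $b=R'=1$. Then $L\ge1/c_0$ and $0\le\psi\le c_0$. Write $Y=1+h$ and let $\cX:=\{Y\le s/2\}$.

\paragraph{Nearest points.}
The function $Y-s/2$ is $\frac{\sqrt5}2$-Lipschitz, and it decreases at exactly this rate in the direction $(-1,\nn/2)$. Hence a point $\xx\notin\cX$ has a nearest point $\pp$ with
\[ \xx-\pp=\tfrac45\bigl(Y-\tfrac s2\bigr)\bigl(1,-\tfrac12\nn\bigr),\qquad\norm{\xx-\pp}^2=\tfrac45\bigl(Y-\tfrac s2\bigr)^2. \]
Admissibility says precisely that $\lin{\nabla\psi(\xx),\xx-\pp}\le0$.

\paragraph{A base function.}
Let $f_0=0$ on $\cX$. Outside $\cX$, put $t=s/(2Y)\in[0,1)$ and
\[ f_0:=\frac12\Bigl(Y-\frac{s^2}{4Y}\Bigr)^2=\frac12\Bigl(Y-\frac s2\Bigr)^2(1+t)^2. \]
The function $\frac12(Y-\norm\uu^2/(4Y))^2$ has a bounded Hessian on the cone $\{\norm\uu<2Y\}$, uniformly in the dimension, and its gradient vanishes on the boundary. Extend it by zero. Then $\nabla f_0$ is its gradient at $\uu=\vv-P_Q\vv$, so $f_0$ is $C$-smooth. Direct differentiation gives
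\[ \frac{\lin{\nabla f_0,\xx-\pp}}{f_0}=2-\frac85\cdot\frac{(1-t)(\frac14+t)}{1+t}\ge2-\frac85\cdot\frac{25}{64}=\frac{11}8. \]
Therefore
\begin{equation}\label{eq:slack}
 \lin{\nabla f_0,\xx-\pp}-f_0\ge\tfrac38f_0\ge\tfrac15\norm{\xx-\pp}^2.
\end{equation}

\paragraph{Inserting the trap.}
For a small constant $r$, let $\chi_r:=\chi((h^2+s^2)/r^2)$ and
\[ f:=f_0+\chi_r\cdot\bigl(\tfrac12+h-f_0\bigr)-\chi_r\psi. \]
On the support of $\chi_r$ we have $\frac12\le\norm{\xx-\pp}\le1$. There the function $\frac12+h-f_0$ is $\cO(r^2)$ and has gradient $\cO(r)$. The same then holds for its product with $\chi_r$. By admissibility,
\[ \lin{\nabla(-\chi_r\psi),\xx-\pp}+\chi_r\psi\ge-\psi\norm{\nabla\chi_r}\ge-Cc_0/r. \]
So replacing $f_0$ by $f$ lowers the left side of~\eqref{eq:slack} by at most $C(r+c_0/r)$, and only on the support of $\chi_r$. Choosing first $r$ and then $c_0$ small gives
\[ \lin{\nabla f,\xx-\pp}-f\ge\tfrac1{10}\norm{\xx-\pp}^2\quad\text{everywhere}, \]
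and $f\ge\frac14$ on the support of $\chi_r$. Thus $\argmin f=\cX$, and Assumption~\ref{a:aim} holds with $\mu=\frac15$. For $c_0<r/2$ we have $\chi_r=1$ on a neighborhood of $\{|h|\le c_0,\ s\le c_0\}$.

Finally, $\norm{\nabla\psi}^2\le L\psi\le L$, because $\psi$ is non-negative and $\frac L2$-smooth. By the product rule, $\nabla f$ is Lipschitz with constant at most $L/2+C_r(1+\sqrt L)$, where $C_r$ depends only on $r$. This is at most $L$ when $c_0$ is small.\qed

\end{document}
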